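\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{construction}{Construction}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{{\square}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fn}[1]{\lVert #1\rVert_F}

\begin{document}
\title{A Polynomial Gap Between Box Codes and Traditional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $n_q(M,d)$ for the least length of a $q$-ary code with $M$ codewords and distance $d$, and $n^\bx_q(M,d)$ for the least average length of a box code with the same parameters. Langberg, Schwartz, and Tamo asked how large $n_q(M,d)-n^\bx_q(M,d)$ can be, and exhibited a gap of $1-o(1)$. We show that the gap is unbounded, and can grow as a power of the length. For $q=2$ it is $\Omega(d^{1/4})$ whenever $d$ is large and $4d+\sqrt d\le M\le 4d+2\sqrt d$. For every fixed prime power $q$ it is $\Omega(d^{\gamma})$, for some $\gamma=\gamma(q)>0$, along an infinite sequence of pairs $(M,d)$. We also prove that $n^\bx_2(4d+k,d)=2d+\Theta(k^{1/3})$ when $d$ is a power of two and $k\le d$ is sufficiently large.
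\end{abstract}

\section{Introduction}

A basic quantity of coding theory is $n_q(M,d)$, the length of a shortest code over an alphabet $\Sigma_q$ of size $q$ that has $M$ codewords at pairwise Hamming distance at least $d$. Langberg, Schwartz, and Tamo~\cite{LST} studied a relaxation in which a codeword may leave entries \emph{unprotected}. An unprotected entry costs nothing, and contributes nothing to any distance.

Formally, a \emph{box code} is a finite set of infinite sequences over $\Sigma_q\cup\{\bx\}$. Entries from $\Sigma_q$ are \emph{protected}, and each codeword has finitely many of them. The distance between two codewords is the number of positions in which both are protected and they differ. The \emph{length} of the code is the average number of protected entries of a codeword. We write $n^\bx_q(M,d)$ for the least length of a box code with $M$ codewords and distance at least $d$. A traditional code followed by $\bx^\infty$ is a box code, so $n^\bx_q(M,d)\le n_q(M,d)$. The main question of~\cite{LST} is the following.

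\begin{question}\label{q:main}
How large can $n_q(M,d)-n^\bx_q(M,d)$ be?
\end{question}

\subsection{Bipartite coverings and prior results}

As explained in~\cite{LST}, $Mn^\bx_2(M,d)$ is the least total number of vertices in a family of bipartite graphs that covers every edge of $K_M$ at least $d$ times. This quantity was studied by Hansel~\cite{Han} for $d=1$, and by Kim and Lee~\cite{KL} and Alon~\cite{Alo} in general. Alon's upper bound is $Mn_2(M,d)$, and his lower bounds include
\begin{equation}\label{eq:plotkin}
n^\bx_2(M,d)\ge 2d(1-1/M).
\end{equation}

Theorems 1 and 2 of~\cite{LST} give a gap of $1-o(1)$ in Question~\ref{q:main}. The first uses Hamming codes, with $q=2$ and $d=3$. The second uses Reed--Solomon codes, with $q\to\infty$. We know of no larger gap in the literature. For $q=2$ and fixed $d$ the gap is bounded, because BCH codes come within an additive constant of the lower bound of~\cite[Theorem 1.1]{Alo}.

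We therefore let $d$ grow, and work just beyond the Plotkin range. A binary code of length $2d$ and distance $d$ has at most $4d$ codewords, and Hadamard codes attain this bound~\cite{MS}. Slightly longer codes were studied by Sidel'nikov~\cite{Sid} and Tiet\"av\"ainen~\cite{Tie}; see~\cite{CFPZ} for a summary. The closest work to ours is that of Balla~\cite{Bal}. He showed that among $2r+k$ unit vectors in $\mathbb{R}^r$, some two have inner product $\Omega(k^{1/3}/(2r+k))$. Hence, for large $k\le d$, accommodating $k$ more codewords takes $\Omega(k^{1/3})$ more coordinates.

\subsection{Overview}

In Section~\ref{sec:gap} we construct box codes that accommodate $k$ more codewords at an average cost of $O(k^{1/3})$. We compare them with traditional codes, which pay $\Omega(k^{1/2})$ for large $k\le\sqrt d$. This yields our main result (Theorem~\ref{th:binary}):
\[
n_2(M,d)-n^\bx_2(M,d)=\Omega(d^{1/4})\qquad\text{for large $d$ and } 4d+\sqrt d\le M\le 4d+2\sqrt d .
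\]
Theorem~\ref{th:qary} gives a polynomial gap, with a smaller exponent and for special values of $d$, over every fixed alphabet of prime-power size. Section~\ref{sec:trad} proves the bound on traditional codes that the comparison requires. Section~\ref{sec:lower} shows that the cost $k^{1/3}$ is optimal for binary box codes when $k\le d$.

Throughout, $q$ is fixed, and implied constants and the phrase ``sufficiently large'' may depend on it.

\section{A Polynomial Gap Between $n_q(M,d)$ and $n^\bx_q(M,d)$}
\label{sec:gap}

As in~\cite{LST}, most of our codewords are short and a few are long. Here the long ones are longer by many coordinates. We remove a small subcode from a Hadamard code and replace it by a denser code. The new codewords are already far enough from all the old ones, so they alone pay for additional protected entries.

We use two known facts. The Gilbert--Varshamov bound, together with Hoeffding's inequality, gives a binary code of length $2e+t$, distance $e$, and size at least $\exp(t^2/(4e+2t))$. Hence
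\begin{equation}\label{eq:gv}
n_2(M,e)\le 2e+O\bigl(\sqrt{e\log M}+\log M\bigr).
\end{equation}
Also, consecutive orders of Hadamard matrices near $x$ differ by $O(x^{1/6})$. This follows from a theorem of Livinskyi~\cite{Liv}; see~\cite[Section 2, Eq.~(2)]{BOS}. We need it only to treat binary distances that are not powers of two.

The dense code has essentially the parameters of Sidel'nikov's code~\cite{Sid}. We need a convenient length, which we obtain by a standard concatenation of elliptic-quadric and Reed--Solomon codes with a Hadamard code.

\begin{lemma}\label{lem:seed}
Let $q$ be a prime power and let $Q\ge4$ be a power of $q$. There is a $q$-ary traditional code of length $Q^3$, size $Q^4$, and distance at least $(1-1/q)(Q^3-4Q)$.
\end{lemma}
\begin{IEEEproof}
Consider the functions $f(x)=ax^{Q+1}+bx+b^Qx^Q+e$ on $\F_{Q^2}$, where $a,e\in\F_Q$ and $b\in\F_{Q^2}$. They take values in $\F_Q$ and form a four-dimensional $\F_Q$-space. Fix a linear bijection $f\mapsto\tilde f$ onto the polynomials of degree at most $3$ over $\F_Q$. Let $\Tr$ be the trace from $\F_Q$ to $\F_q$. The codeword of $f$ lists $\Tr(zf(x))$ for $x\in\F_{Q^2}$ and $z\in\F_Q\setminus\{0\}$, followed by $\Tr(z\tilde f(x))$ for $x,z\in\F_Q$.

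The code is $\F_q$-linear and has length $Q^3$. If $f\ne0$, then $f$ and $\tilde f$ are nonzero at no fewer than $(Q^2-Q-1)+(Q-3)=Q^2-4$ points in total. Each such point contributes $(1-1/q)Q$ nonzero symbols.
\end{IEEEproof}

Call $h$ \emph{admissible} if there are $g_1=0,g_2,\dots,g_h\in\F_q^h$ such that the difference of any two contains every symbol equally often. Powers of $q$ are admissible, as one sees by taking the linear forms on an $\F_q$-space of size $h$. For $q=2$, so is the order of any Hadamard matrix.

\begin{construction}\label{con:main}
Let $q$ and $Q$ be as in Lemma~\ref{lem:seed}, let $h$ be admissible, and put $N=Q^3h$. Let $k\ge0$ be an integer with $K\triangleq qQ^3+k\le Q^4$. Index the first $N$ coordinates by the pairs $(x,y)\in\F_Q^3\times\{1,\dots,h\}$.
\begin{itemize}
\item The \emph{short} codewords are $(x,y)\mapsto\varphi(x)+g_i(y)$, where $\varphi:\F_Q^3\to\F_q$ is $\F_q$-affine and $2\le i\le h$.
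\item The \emph{long} codewords are $(x,y)\mapsto c_x$, for $K$ distinct codewords $c$ from Lemma~\ref{lem:seed}. Each is followed by its own codeword from a shortest binary code of size $K$ and distance at least $4Qh$.
\end{itemize}
All remaining entries are $\bx$.
\end{construction}

\begin{lemma}\label{lem:con}
The box code of Construction~\ref{con:main} has $qN+k$ codewords, distance at least $(1-1/q)N$, and length $N+O(Q+k/Q^2)$.
\end{lemma}
\begin{IEEEproof}
There are $qQ^3(h-1)+K=qN+k$ codewords. Consider two short codewords with different indices $i$, or a short and a long one. For each fixed $x$, their difference takes every value equally often as $y$ varies, so their distance is $(1-1/q)N$. Two short codewords with the same $i$ differ by a nonzero affine function of $x$, so their distance is at least $(1-1/q)N$. Two long codewords differ in at least $(1-1/q)(N-4Qh)$ of the first $N$ coordinates, and in at least $4Qh$ later ones.

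Since $K\le Q^4$, \eqref{eq:gv} gives $n_2(K,4Qh)=O(Qh)$. Thus the length exceeds $N$ by $\frac{K}{qN+k}\,O(Qh)=O(Q+k/Q^2)$.
\end{IEEEproof}

\begin{corollary}\label{cor:upper}
\begin{enumerate}
\item Let $q$ be a prime power, $N$ a power of $q$, and $k\le N$ sufficiently large. Then
\[
n^\bx_q\bigl(qN+k,(1-1/q)N\bigr)\le N+O(k^{1/3}).
\]
\item If $d$ is sufficiently large and $0\le k\le2\sqrt d$, then
\[
n^\bx_2(4d+k,d)\le 2d+O\bigl(d^{19/78}\sqrt{\log d}\bigr).
\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For the first claim, let $Q$ be the largest power of $q$ with $Q^3\le k$, and let $h=N/Q^3$. Then $K\le(q+q^3)Q^3\le Q^4$ for large $k$, and Lemma~\ref{lem:con} applies.

For the second, let $Q$ be a power of two with $d^{5/39}\le Q<2d^{5/39}$. Let $h$ be the largest Hadamard order not exceeding $2d/Q^3$. Then $N=Q^3h$ satisfies
\[
0\le 2d-N=O\bigl(Q^3(d/Q^3)^{1/6}\bigr)=O(d^{19/39}).
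\]
Thus $4d+k=2N+k'$ with $0\le k'=O(\sqrt d)$. Since $Q^4\ge d^{20/39}$, we have $2Q^3+k'\le Q^4$ for large $d$. Lemma~\ref{lem:con} gives a box code of size $4d+k$, distance at least $N/2$, and length $N+O(d^{19/78})$. If $N<2d$, prefix each codeword with its own codeword from a traditional code of distance $d-N/2$. By~\eqref{eq:gv}, this takes at most $2d-N+O(d^{19/78}\sqrt{\log d})$ coordinates.
\end{IEEEproof}

The ball-packing and Singleton bounds serve as the points of comparison in~\cite{LST}. Balla's bound cannot play that role here, since Corollary~\ref{cor:upper} only matches it. We use the following bound, proved in Section~\ref{sec:trad}.

\begin{lemma}\label{lem:trad}
For every integer $q\ge2$ there are $c>0$ and $0<\gamma\le1/4$, with $\gamma=1/4$ for $q=2$, such that the following holds. If $d$ and $k$ are sufficiently large, $N=qd/(q-1)$, and $M\ge qN+k$, then
\[
n_q(M,d)\ge N+c\min\{k^{1/2},d^\gamma\}.
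\]
\end{lemma}

\begin{theorem}\label{th:binary}
For all sufficiently large $d$, and all $M$ with $4d+\sqrt d\le M\le4d+2\sqrt d$,
\[
n^\bx_2(M,d)\le n_2(M,d)-\Omega(d^{1/4}).
\]
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:trad} gives $n_2(M,d)\ge2d+cd^{1/4}$. The second part of Corollary~\ref{cor:upper} gives $n^\bx_2(M,d)\le2d+o(d^{1/4})$, because $19/78<1/4$.
\end{IEEEproof}

Both lengths in Theorem~\ref{th:binary} are $(2+o(1))d$, so the gap is at least of the order of the fourth root of the length. In terms of coverings, for every large $M$ there is a $d$ for which Alon's upper bound $Mn_2(M,d)$ exceeds the optimum by $\Omega(M^{5/4})$.

\begin{theorem}\label{th:qary}
Let $q$ be a prime power and let $\gamma=\gamma(q)$ be as in Lemma~\ref{lem:trad}. For all sufficiently large integers $a$, with $d=(q-1)q^{a-1}$ and $M=q^{a+1}+\lceil d^{2\gamma}\rceil$,
\[
n^\bx_q(M,d)\le n_q(M,d)-\Omega(d^{\gamma}).
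\]
\end{theorem}
\begin{IEEEproof}
Take $N=q^a$ and $k=\lceil d^{2\gamma}\rceil$. Lemma~\ref{lem:trad} gives $n_q(M,d)\ge N+cd^\gamma$. The first part of Corollary~\ref{cor:upper} gives $n^\bx_q(M,d)\le N+O(d^{2\gamma/3})$.
\end{IEEEproof}

\section{Traditional Codes Just Beyond the Plotkin Range}
\label{sec:trad}

Like Balla~\cite{Bal}, we bound the rank of a Gram matrix through its Frobenius norm. To get a square root in place of his cube root, we first group the codewords into sets of size $q$ that nearly form regular simplices. Bukh and Cox~\cite{BC} found a similar square root for nearly orthogonal lines.

A \emph{weighted graph} is a symmetric matrix with nonnegative entries and zero diagonal. We write $B[V]$ and $B[V,V']$ for submatrices, $J$ and $\one$ for the all-ones matrix and vector, and $\pi(Y)$ for the number of positive eigenvalues of a symmetric matrix $Y$. Put $f(y)=2y-y^2$. Since $f\le1$ everywhere and $f(y)\le0$ for $y\le0$,
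\begin{equation}\label{eq:rank}
\pi(Y)\ge\tr f(Y)=2\tr Y-\fn{Y}^2 .
\end{equation}

\begin{lemma}\label{lem:matrix}
For every $q\ge2$ there are $c_0>0$ and $0<\gamma\le1/4$, with $\gamma=1/4$ for $q=2$, such that the following holds. Let $B$ be a weighted graph on $M$ vertices with entries at most $\frac1{q-1}+2\beta$ and with $B\preceq I+\beta J$. If $L\triangleq\beta M$ satisfies $1\le L\le c_0M^\gamma$, then
\[
\pi(I-B)\ge\tfrac{q-1}{q}M-O(L^2).
\]
\end{lemma}

Taking $c_0$ small forces $M$ to be large and $\beta$ to be small. We use this freely.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:trad} from Lemma~\ref{lem:matrix}]
Put $\mu=\min\{k^{1/2},d^\gamma\}$, and suppose that a code shorter than $N+c\mu$ exists. Pad it to length $n=N+j$ with $1\le c\mu\le j\le2c\mu$, and discard codewords until $M=\lceil qN+\mu^2\rceil$.

Replace each symbol $\sigma$ by $e_\sigma-\one/q\in\mathbb{R}^q$ and scale by $d^{-1/2}$. The resulting vectors span at most $(q-1)n$ dimensions. Their Gram matrix is $I+\beta J-B$, where $\beta=j/N$ and $B_{uv}=d(u,v)/d-1$ for distinct codewords $u,v$ at Hamming distance $d(u,v)$. Here $0\le B_{uv}\le n/d-1\le\frac1{q-1}+2\beta$, and $j\le L\le2qj$. So Lemma~\ref{lem:matrix} applies if $c$ is small, and
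\[
(q-1)n\ge\pi(I-B)\ge\tfrac{q-1}{q}M-O(j^2).
\]
It follows that $\mu^2\le qj+O(j^2)=O(c^2\mu^2)$, which is false for small $c$.
\end{IEEEproof}

\subsection{Three inequalities}

The third inequality below uses the positivity of entrywise powers of a Gram matrix, as in the linear programming method for spherical codes~\cite{DGS}.

\begin{lemma}\label{lem:three}
Let $Z$ be a weighted graph on $m$ vertices. Let $D=\diag(\delta_a)$ with $0\le\delta_a\le1$, and let $w$ be a nonnegative vector such that $\Gamma\triangleq D+ww^\top-Z\succeq0$. Put $T=\tr D$ and $\ell=\lVert w\rVert^2$. Then $Z$ has at most one eigenvalue above $1$, its operator norm is at most $1+\ell$, and the following hold.
\begin{enumerate}
\item[(a)] $\sum_a(2-\delta_a)(Z^2)_{aa}\le T+\ell(2+\ell)^2$.
\item[(b)] If all entries of $Z$ are at most $3/4$, then $m/6\le(2+\ell)\bigl(m-\fn{Z}^2+2\ell(2+\ell)^2\bigr)$.
\item[(c)] Suppose $w_a^2\le\xi$ for all $a$, where $0<\xi\le1$. Let $S$ be a possibly empty set of vertices with $\delta_a=1$ and $Z_{ab}\le3/4$ for all $a,b\in S$. Then
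\[
\fn{Z}^2\le\tfrac{24}{25}|S|+\tfrac{25}{24}(T-|S|)+O(\xi T^2+\xi m+\xi^2m^2).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The claims on the spectrum follow from $Z\preceq I+ww^\top$ and the Perron--Frobenius theorem.

(a) Since $\tr Z=\tr DZ=0$,
\[
0\le\tr\bigl(\Gamma(I+Z)^2\bigr)=T+\sum_a\delta_a(Z^2)_{aa}+\lVert(I+Z)w\rVert^2-2\tr Z^2-\tr Z^3 .
\]
Now use $\tr Z^3\ge0$ and $\lVert(I+Z)w\rVert^2\le\ell(2+\ell)^2$.

(b) Let $p(x)=(1-x)(1+x)^2$ and let $\lambda_i$ be the eigenvalues of $Z$. Then $\sum_ip(\lambda_i)=m-\fn{Z}^2-\tr Z^3\le m-\fn{Z}^2$. At most one term is negative, and it is at least $-\ell(2+\ell)^2$. Therefore
\[
\fn{I-Z^2}^2=\sum_i|1-\lambda_i|\,|p(\lambda_i)|\le(2+\ell)\bigl(m-\fn{Z}^2+2\ell(2+\ell)^2\bigr).
\]
For a lower bound, put $t_a=(Z^2)_{aa}$. By nonnegativity,
\[
\sum_{b\ne b'}\bigl((Z^2)_{bb'}\bigr)^2\ge\sum_a\sum_{b\ne b'}Z_{ab}^2Z_{ab'}^2\ge\sum_a\bigl(t_a^2-\tfrac9{16}t_a\bigr).
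\]
Finally, $(1-t)^2+t^2-\frac9{16}t\ge\frac{367}{2048}>\frac16$ for every real $t$.

(c) For $a\ne b$ put $y_{ab}=\max\{-\Gamma_{ab},0\}$, so that $y_{ab}\le Z_{ab}\le y_{ab}+\xi$. For $i\in\{1,3\}$, the entrywise $i$th power of $\Gamma$ is positive semidefinite, and $(\Gamma_{ab})^i\le\xi^i-y_{ab}^i$. Hence, for any nonnegative numbers $p_a$,
\begin{equation}\label{eq:schur}
\sum_{a\ne b}p_ap_b\,y_{ab}^i\le\sum_ap_a^2(\delta_a+\xi)^i+\xi^i\Bigl(\sum_ap_a\Bigr)^2 .
\end{equation}
Taking $i=1$ and $p_a=1$ gives $\sum y_{ab}\le2m+\xi m^2$. Thus $\fn{Z}^2\le\sum y_{ab}^2+O(\xi m+\xi^2m^2)$.

Let $\theta_a=\max\{\delta_a,\sqrt\xi\}$. Let $\omega_a=1$ for $a\in S$ and $\omega_a=25/24$ otherwise. Apply~\eqref{eq:schur} with $i=1$, $p_a=\omega_a\theta_a$, and again with $i=3$, $p_a=\omega_a/\theta_a$. We have
\[
\theta_a^2(\delta_a+\xi)\le\delta_a+\xi,\qquad
\frac{(\delta_a+\xi)^3}{\theta_a^2}\le\delta_a+7\xi,\qquad
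\sum_a\theta_a\le T+m\sqrt\xi,\qquad
\sum_a\frac1{\theta_a}\le\frac m{\sqrt\xi}.
\]
So both right-hand sides are at most $|S|+(25/24)^2(T-|S|)+O(\xi T^2+\xi m+\xi^2m^2)$. In the average of the two left-hand sides, the pair $(a,b)$ contributes
\[
\frac{\omega_a\omega_b}2\Bigl(\theta_a\theta_by_{ab}+\frac{y_{ab}^3}{\theta_a\theta_b}\Bigr)\ge\frac{25}{24}y_{ab}^2 .
\]
If $a$ or $b$ lies outside $S$, this is the AM--GM inequality. Otherwise $\theta_a=\theta_b=1$, and it holds because $y_{ab}\le3/4$. Summing over the pairs proves (c).
\end{IEEEproof}

\subsection{The binary alphabet}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:matrix} for $q=2$]
Put $X=\fn{B}^2-M$. By~\eqref{eq:rank} with $Y=(I-B)/2$, we have $\pi(I-B)\ge M/2-X/4$. So we may assume $X\ge0$, and must show $X=O(L^2)$.

Choose a maximal family $\cP$ of disjoint pairs $\{u,v\}$ with $B_{uv}\ge3/4$. Let $S$ be the set of remaining vertices and $s=|S|$. All entries of $B[S]$ are below $3/4$. The \emph{blocks} are the pairs in $\cP$ and the singletons from $S$. Define a weighted graph $Z$ on the blocks by letting $Z_{ab}$, for $a\ne b$, be the sum of the entries of $B[a,b]$. Put $w_a=|a|\sqrt\beta$. Put $\delta_a=1$ for a singleton, and $\delta_a=\max\{2-2B_{uv},0\}\le1/2$ for a pair $a=\{u,v\}$.

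Restricting the form $I+\beta J-B$ to vectors that are constant on blocks shows that $D+ww^\top-Z\succeq0$. Here $\lVert w\rVert^2\le2L$ and $T=s+\Delta$, where $\Delta=\sum_{a\in\cP}\delta_a$. A pair $a=\{u,v\}$ contributes $2B_{uv}^2\le2-\frac74\delta_a+O(\beta)$ to $\fn{B}^2$, and the entries between distinct blocks contribute at most $\fn{Z}^2$ in total. Therefore
\begin{equation}\label{eq:X}
0\le X\le\fn{Z}^2-s-\tfrac74\Delta+O(L).
\end{equation}

We first show that $T=O(L^3)$. Lemma~\ref{lem:three}(a) gives
\[
\fn{Z}^2+\tfrac12\sum_{a\in\cP}(Z^2)_{aa}\le s+\Delta+O(L^3).
\]
Together with~\eqref{eq:X}, this shows that $\Delta$ and $\sum_{a\in\cP}(Z^2)_{aa}$ are both $O(L^3)$. Using~\eqref{eq:X} once more,
\[
\fn{B[S]}^2\ge\fn{Z}^2-2\sum_{a\in\cP}(Z^2)_{aa}\ge s-O(L^3).
\]
Apply Lemma~\ref{lem:three}(b) to $B[S]$, with $D=I$ and $\ell=\beta s\le L$. We get $s=O\bigl((2+\beta s)L^3\bigr)$. Since $\beta L^3=L^4/M\le c_0^4$, a small $c_0$ gives $s=O(L^3)$. Thus $T=O(L^3)$ and $\beta T=O(c_0^4)$.

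Now apply Lemma~\ref{lem:three}(c) to $Z$ with $\xi=4\beta$, and substitute into~\eqref{eq:X}:
\[
X\le-\tfrac1{25}s-\tfrac{17}{24}\Delta+O(\beta T^2+L^2)\le-\tfrac1{25}T+O(c_0^4)\,T+O(L^2).
\]
For small $c_0$ this is at most $O(L^2)$.
\end{IEEEproof}

\subsection{Larger alphabets}

For $q\ge3$ we need to count eigenvalues near $1$. We do so by deleting vertices and counting closed walks, a strategy of Jiang, Tidor, Yao, Zhang, and Zhao~\cite{JTYZZ}.

\begin{lemma}\label{lem:count}
For $q\ge2$ and $\eta,\varepsilon\in(0,1)$ there are $\tau\in(0,1)$ and $\kappa>0$ such that the following holds. Let $A\preceq I+\beta J$ be a weighted graph on $s$ vertices, where $\beta>0$, and put $\ell=\beta s$. Suppose that every principal submatrix of order at most $q$ has largest eigenvalue at most $1-\eta$. Then at most $\bigl(\frac1{q+1}+\varepsilon\bigr)s+\kappa(1+\ell)^\kappa$ eigenvalues of $A$ are at least $1-\tau$.
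\end{lemma}
\begin{IEEEproof}
Put $p_0=1/(2q+2)$ and $\theta=p_0^2\eta/16$. Choose an integer $t$ with $\varepsilon\ln t\ge4\ln(1/\theta)$, and let $\tau=1/(4t)$.

The weight of a walk is the product of the entries of $A$ along it. An \emph{excursion} at $u$ is a walk from $u$ to $u$ with between $1$ and $2t$ inner vertices, none equal to $u$. For a set $V\not\ni u$, let $W_u(V)$ be the total weight of the excursions with all inner vertices in $V$. Let $W_u$ be the total weight of all excursions at $u$.

Put $b=A[V,\{u\}]$. Let $z$ equal $1$ at $u$, equal $\sum_{i<t}A[V]^ib$ on $V$, and vanish elsewhere. The polynomial $p(x)=\sum_{i<t}x^i$ satisfies $2p-(1-x)p^2=\sum_{i<2t}x^i$, so
\[
z^\top(I-A)z=1-W_u(V).
\]
This has two consequences. First, $W_u(V)\le1-\eta$ whenever $|V|\le q-1$. Second, $W_u\le1+\beta\bigl(\sum_{i\le t}A^i\one\bigr)_u^2$. Call $u$ \emph{regular} if $W_u\le1+\theta$. Since $A$ has norm at most $1+\ell$, at most $\theta^{-1}\ell(t+1)^2(1+\ell)^{2t}$ vertices are irregular.

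Order the vertices by independent uniform labels in $[0,1]$, and let $V_u$ be the set of vertices preceding $u$. \emph{Delete} $u$ if it is irregular or if $W_u(V_u)>1-\theta$. We claim that a regular vertex $u$ is deleted with probability at most $1/(q+1)$. We may assume $W_u>1-\theta$. Deletion implies $W_u-W_u(V_u)<2\theta$. Call $v\ne u$ \emph{essential} if the excursions at $u$ through $v$ have total weight at least $2\theta$. If $u$ is deleted, then every essential vertex precedes it. This proves the claim when there are at least $q$ essential vertices.

Otherwise, by the first consequence above, the excursions that visit an inessential vertex have total weight $W\ge\eta-\theta\ge\eta/2$. Assign each of them to one such vertex. Then each $v$ receives a weight $m_v<2\theta$, and $\sum_vm_v=W$. Condition on the label of $u$ being $1-p$, with $p\ge p_0$. The sum of $m_v$ over the vertices following $u$ is a lower bound on $W_u-W_u(V_u)$. It has mean $pW\ge4\theta$ and variance at most $2\theta pW$. By Chebyshev's inequality, it is below $2\theta$ with probability at most $8\theta/(pW)\le p_0$. So $u$ is deleted with probability at most $2p_0$, as claimed.

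Fix an order in which at most $s/(q+1)$ regular vertices are deleted, and let $U$ be the set of surviving vertices. Consider a closed walk in $U$ of length $j\le2t$. Suppose its latest vertex in the order is $u$, and that it visits $u$ exactly $i$ times. Of its $j$ cyclic shifts, $i$ start at $u$, and each of these is a sequence of $i$ excursions through $V_u$. Hence
\[
\sum_{j=1}^{2t}\frac{\tr A[U]^j}{j}\le\sum_{u\in U}\sum_{i\ge1}\frac{W_u(V_u)^i}{i}\le s\ln(1/\theta).
\]
All these traces are nonnegative, so we may keep only the even $j$. Each eigenvalue of $A[U]$ that is at least $1-\tau$ then contributes at least $\frac14\ln t$. There are thus at most $\varepsilon s$ of them. By interlacing, $A$ has at most $s-|U|$ more.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:matrix} for $q\ge3$]
Put $\varepsilon=1/(6q(q+1))$, and let $\eta>0$ be a small constant, fixed below in terms of $q$. In this proof, implied constants may depend on $\eta$ as well.

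Choose a maximal family $\cP$ of disjoint $q$-sets $a$ with $\lambda_{\max}(B[a])\ge1-\eta$. Let $S$ be the set of remaining vertices, and put $s=|S|$, $A=B[S]$, and $\ell=\beta s\le L$. Lemma~\ref{lem:count} applies to $A$. Indeed, submatrices of order $q$ are handled by maximality, and smaller ones have row sums at most $(q-2)(\frac1{q-1}+2\beta)\le1-\eta$. We shall apply~\eqref{eq:rank} to $Y=R(I-B)R$, where $R$ is symmetric and block diagonal, with blocks $R_a$ for $a\in\cP$ and $R_S$. Note that $\pi(I-B)\ge\pi(Y)$.

\emph{The blocks in $\cP$.} Among weighted graphs on $q$ vertices with entries at most $1/(q-1)$, only $(J-I)/(q-1)$ has an eigenvalue that is at least $1$. By compactness, every $B[a]$ is close to this matrix when $\eta$ and $\beta$ are small. So its unit Perron vector $\phi_a$ has all entries at least $1/(2\sqrt q)$, and its other eigenvalues are negative. Let $R_a$ fix $\phi_a$ and act as $(I-B[a])^{-1/2}$ on $\phi_a^\perp$. It has norm at most $1$.

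The block $Y[a]$ has the eigenvalue $1$ with multiplicity $q-1$, and one more eigenvalue $\delta'_a=1-\lambda_{\max}(B[a])\in[-q\beta,\eta]$. Put $\delta_a=\max\{\delta_a',0\}$ and $\Delta=\sum_a\delta_a$. Then
\begin{equation}\label{eq:blocks}
\sum_{a\in\cP}\tr f(Y[a])\ge\tfrac{q-1}q(M-s)+\Delta-O(L).
\end{equation}
Define a weighted graph on $\cP$ by $Z_{ab}=\phi_a^\top B[a,b]\phi_b$ for $a\ne b$, and put $w_a=\sqrt\beta\,\one^\top\phi_a$. Then $\Gamma=\diag(\delta_a)+ww^\top-Z\succeq0$, with $w_a^2\le q\beta$ and $\lVert w\rVert^2\le L$. Apply parts (a) and (c) of Lemma~\ref{lem:three} to $\Gamma/\eta$, taking the empty set in (c). With $\Lambda=\min\{L^3,L^2+\beta\Delta^2\}$, we obtain
\begin{equation}\label{eq:Gamma}
\fn{Z}^2\le2\eta\Delta+O(\Lambda),\qquad
\fn{\Gamma}^2\le3\bigl(\eta\Delta+L^2+\fn{Z}^2\bigr)\le9\eta\Delta+O(\Lambda).
\end{equation}

\emph{The block $S$.} Let $\tau$ be given by Lemma~\ref{lem:count}. Let $\rho$ be a Taylor polynomial of $(1-x)^{-1/2}$ about $x=-2$, and put $g(x)=(1-x)\rho(x)^2$. Then $\rho$ has nonnegative coefficients, and $0\le g\le1$ on $[-2,1]$. We fix its degree so large that $f(g(x))\ge1-\varepsilon$ on $[-2,1-\tau]$. Set $R_S=\rho(A)$, so that $Y[S]=g(A)$.

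Choose an odd $j$ such that $2+2g(x)^2\le\varepsilon|x|^j$ for $x\le-2$. At most one eigenvalue of $A$ exceeds $1$, and it is at most $1+\ell$. So $\tr A^j\ge0$ gives $\sum_{\lambda<-2}|\lambda|^j\le s+(1+\ell)^j$, where $\lambda$ runs over the eigenvalues of $A$. Consequently,
\[
\sum_{\lambda\notin[-2,1]}\bigl(2+2g(\lambda)^2\bigr)\le\varepsilon s+O(F),
\]
where $F=(1+\ell)^{\kappa'}$ for a sufficiently large constant $\kappa'\ge2$. Since $f(g)\ge-1-2g^2$ everywhere, Lemma~\ref{lem:count} now yields
\begin{equation}\label{eq:S}
\begin{split}
\tr f(Y[S])&\ge\bigl(1-\tfrac1{q+1}-3\varepsilon\bigr)s-O(F)=\bigl(\tfrac{q-1}q+3\varepsilon\bigr)s-O(F),\\
\fn{Y[S]}^2&\le2s+O(F).
\end{split}
\end{equation}

\emph{The off-diagonal blocks.} Let $E$ be the matrix with columns $E_b=\rho(A)B[S,b]\phi_b$, for $b\in\cP$. The matrices $B$ and $\rho(A)$ are entrywise nonnegative, and $\one\le2\sqrt q\,\phi_b$ entrywise. Hence, for distinct $a,b\in\cP$,
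\[
\fn{Y[a,b]}\le\fn{B[a,b]}\le4qZ_{ab},\qquad
\fn{Y[S,b]}\le\fn{\rho(A)B[S,b]}\le2\sqrt q\,\lVert E_b\rVert .
\]
Put $v=\sqrt\beta\,\rho(A)\one$, so that $\lVert v\rVert^2=O(F)$. Restricting the form $I+\beta J-B$ to the columns of $\rho(A)$ and the vectors $\phi_b$ shows that
\[
\begin{pmatrix}Y[S]+vv^\top&vw^\top-E\\ wv^\top-E^\top&\Gamma\end{pmatrix}\succeq0 .
\]
Write this as the Gram matrix of the columns of $(P_1\ P_2)$. By the Cauchy--Schwarz inequality,
\[
\fn{vw^\top-E}^2=\tr(P_1P_1^\top P_2P_2^\top)\le\fn{Y[S]+vv^\top}\,\fn{\Gamma}.
\]
By~\eqref{eq:S}, $\fn{Y[S]+vv^\top}^2\le4s+O(F^2)$. The squared Frobenius norms of all off-diagonal blocks of $Y$ therefore sum to at most
\begin{align*}
16q^2\fn{Z}^2+8q\fn{E}^2
&\le16q^2\fn{Z}^2+16q\fn{Y[S]+vv^\top}\fn{\Gamma}+O(FL)\\
&\le16q^2\fn{Z}^2+\varepsilon s+\frac{256q^2}{\varepsilon}\fn{\Gamma}^2+O(F^2+L^2).
\end{align*}
The displayed coefficients do not depend on $\eta$. By~\eqref{eq:Gamma}, we can fix $\eta$ so small that this sum is at most $\varepsilon s+\Delta/2+O(\Lambda+F^2)$.

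Combining this with~\eqref{eq:rank}, \eqref{eq:blocks}, and~\eqref{eq:S} gives
\begin{equation}\label{eq:final}
\pi(I-B)\ge\tfrac{q-1}qM+2\varepsilon s+\tfrac12\Delta-O(\Lambda+F^2).
\end{equation}
We may assume $\pi(I-B)\le\frac{q-1}qM$. Since $\Lambda\le L^3$ and $\ell\le L$, \eqref{eq:final} implies $s+\Delta=O(L^{2\kappa'})$. Take $\gamma=1/(4\kappa'+1)$. Then $\beta s$ and $\beta\Delta^2$ are $O(L^{4\kappa'+1}/M)=O(1)$. Thus $F=O(1)$ and $\Lambda=O(L^2)$, and~\eqref{eq:final} gives the result.
\end{IEEEproof}

\section{A Matching Lower Bound for Binary Box Codes}
\label{sec:lower}

We now show that the binary construction has the right order of cost. The proof converts a short box code into a set of vectors, in the spirit of the stability argument of~\cite[Theorem 3.3]{CFPZ}, and then applies a weighted form of Balla's bound. The result strengthens~\eqref{eq:plotkin} in this range.

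\begin{theorem}\label{th:lower}
There is a constant $k_0$ such that, whenever $k_0\le k\le d$,
\[
n^\bx_2(4d+k,d)\ge2d+\Omega(k^{1/3}).
\]
If, in addition, $d$ is a power of two, then $n^\bx_2(4d+k,d)=2d+\Theta(k^{1/3})$.
\end{theorem}
\begin{IEEEproof}
The upper bound is the first part of Corollary~\ref{cor:upper}. For the lower bound, take a box code of size $M=4d+k$, distance at least $d$, and length $n=2d-1+j$, with $j$ real. Let $p_i$ be the fraction of codewords protected in position $i$, so that $\sum_ip_i=n$. Position $i$ separates at most $(p_iM)^2/4$ pairs. Hence $\sum_ip_i^2\ge2d(1-1/M)\ge2d-\frac12$. It follows that $j\ge\frac12$ and
\[
\sum_i\min\{p_i,1-p_i\}\le2\sum_ip_i(1-p_i)\le2j .
\]
Let $V=\{i:p_i\ge1/2\}$. Then $|V|\le n+2j\le2d+3j$. Let $e_u$ be the number of protected entries of the codeword $u$ outside $V$. The average of $e_u$ is at most $2j$.

Restrict each codeword to $V$, replace $\bx$ by $0$, and pad with zeros to length $r=\max\{|V|,2d\}$. The images of distinct codewords $u,v$ differ in at least $d-\min\{e_u,e_v\}$ positions. Regard the images as unit vectors with entries $\pm r^{-1/2}$, and let $G$ be their Gram matrix. With $w_u=\sqrt{(r-2d+2e_u)/r}$, we have $G_{uv}\le\min\{w_u^2,w_v^2\}\le w_uw_v$ for $u\ne v$. Moreover, $\ell=\lVert w\rVert^2\le7jM/(2d)\le18j$.

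Define a weighted graph by $Z_{uv}=w_uw_v-G_{uv}$ for $u\ne v$. Then $I+ww^\top-Z=G+\diag(w_u^2)\succeq0$. Lemma~\ref{lem:three}(a) gives
\[
\fn{G}^2\le M+\ell^2+\fn{Z}^2\le2M+O(j^3).
\]
By~\eqref{eq:rank} with $Y=G/2$, we get $r\ge M/2-O(j^3)$. Since $r\le2d+3j$, this means $k=O(j^3)$, and the lower bound follows.
\end{IEEEproof}

We have not determined the largest possible gap. When $d$ is a large power of two, its maximum over $4d\le M\le(d/2)^{4/3}$ lies between $\Omega(d^{1/4})$ and $O(d^{1/3})$. For the upper bound, let $Q$ be the largest power of two with $Q^3\le2d$, and let $h=2d/Q^3\le4$. The long codewords of Construction~\ref{con:main}, with $K=Q^4\ge(d/2)^{4/3}$, form a traditional code of distance at least $d$ and length $2d+O(Q)$. It remains to compare with~\eqref{eq:plotkin}. Whether the gap can be a constant fraction of the length as $d\to\infty$, for a fixed alphabet, is left open.

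\begin{thebibliography}{99}

\bibitem{Alo}
N.~Alon, ``On bipartite coverings of graphs and multigraphs,'' arXiv:2307.16784, 2023.

\bibitem{Bal}
I.~Balla, ``Small codes,'' arXiv:2305.19047, 2023.

\bibitem{BOS}
R.~P. Brent, J.~H. Osborn, and W.~D. Smith, ``Lower bounds on maximal determinants of $\pm1$ matrices via the probabilistic method,'' arXiv:1211.3248, 2012.

\bibitem{BC}
B.~Bukh and C.~Cox, ``Nearly orthogonal vectors and small antipodal spherical codes,'' \emph{Israel J. Math.}, vol.~238, pp. 359--388, 2020.

\bibitem{CFPZ}
D.~Conlon, J.~Fox, H.~T. Pham, and Y.~Zhao, ``Set-coloring Ramsey numbers and error-correcting codes near the zero-rate threshold,'' arXiv:2305.14132, 2023.

\bibitem{DGS}
P.~Delsarte, J.~M. Goethals, and J.~J. Seidel, ``Spherical codes and designs,'' \emph{Geom. Dedicata}, vol.~6, pp. 363--388, 1977.

\bibitem{Han}
G.~Hansel, ``Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables,'' \emph{C. R. Acad. Sci. Paris}, vol.~258, pp. 6037--6040, 1964.

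\bibitem{JTYZZ}
Z.~Jiang, J.~Tidor, Y.~Yao, S.~Zhang, and Y.~Zhao, ``Equiangular lines with a fixed angle,'' \emph{Ann. of Math.}, vol.~194, pp. 729--743, 2021.

\bibitem{KL}
J.~Kim and H.~Lee, ``Covering multigraphs with bipartite graphs,'' arXiv:2304.11691, 2023.

\bibitem{LST}
M.~Langberg, M.~Schwartz, and I.~Tamo, ``Bounds on box codes,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory (ISIT)}, 2025; arXiv:2501.05593.

\bibitem{Liv}
I.~Livinskyi, ``Asymptotic existence of Hadamard matrices,'' M.Sc. thesis, University of Manitoba, 2012.

\bibitem{MS}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1978.

\bibitem{Sid}
V.~M. Sidel'nikov, ``On mutual correlation of sequences,'' \emph{Dokl. Akad. Nauk}, vol.~196, pp. 531--534, 1971.

\bibitem{Tie}
A.~Tiet\"av\"ainen, ``Bounds for binary codes just outside the Plotkin range,'' \emph{Inform. and Control}, vol.~47, pp. 85--93, 1980.

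\end{thebibliography}
\end{document}
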